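\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\begin{document}
\title{Zero-Rate Threshold Bounds for Multipermutation and Deletion Codes,
Asymptotically Sharp in the Alphabet Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest relative Ulam distance at which multipermutation codes
on a fixed number $k\ge2$ of symbols can have positive rate. We prove that it
is at most $1-2/(k+k^{2/3})$. Together with a known construction, this shows
that it equals $1-(2+o(1))/k$ as $k\to\infty$. The bound holds for arbitrary
$k$-ary codes. In particular, binary codes of positive rate cannot correct a
fraction $0.4425$ of worst-case deletions. The best earlier upper bound known
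to us is $1/2-10^{-40}$, and known codes approach $\sqrt2-1\approx0.4142$.
For arbitrary $k$-ary codes we also show that concatenated codes approach the
threshold. Its exact value for a fixed $k$ is not determined here.
\end{abstract}

\section{Introduction}

Codes in the Ulam metric were proposed for flash memories by Farnoud, Skachek,
and Milenkovic \cite{FSM}, and were extended to multipermutations in
\cite{FM}. Kong and Hagiwara \cite{KH} and Kong \cite{Kong} calculated
multipermutation Ulam sphere sizes and used them to bound the largest possible
code, with separate attention to the binary case in \cite{Kong}. In their
formulation, the distance between two multipermutations of length $n$ is $n$
minus the length of a longest common subsequence. A multipermutation code is
therefore a deletion-correcting code in whose words all symbols occur equally
often.

The coarsest question about code size is whether a given relative distance
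permits exponentially many codewords. The relative distance at which this
stops being possible is the \emph{zero-rate threshold}. For the Hamming metric
on $k$ symbols it is $1-1/k$. The same number is an upper bound in the Ulam
metric, since any two multipermutations share the subsequence $(1,\dots,1)$ of
length $n/k$.

Lower bounds that come from sphere sizes stop at the distance between two
uniformly random words \cite{KMTU}. In relative terms this is
$1-(2+o(1))/\sqrt k$, by a theorem of Kiwi, Loebl, and Matou\v{s}ek
\cite{KLM}. Bukh, Guruswami, and H{\aa}stad \cite{BGH} went well beyond that
point, with $k$-ary codes of positive rate whose relative distance approaches
$1-2/(k+\sqrt k)$.

Upper bounds have been harder to obtain. One reason is that any bounded number
of words can have pairwise distances $n-n/k-o(n)$, as shown by Bukh and Ma
\cite{BM}. Guruswami, He, and Li \cite{GHL} were the first to move the trivial
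bound, lowering it to $1/2-10^{-40}$ for binary codes. Restricting to two
frequent symbols turns this into $1-(1+2\cdot10^{-40})/k$. We know of no
stronger earlier bound. Thus the binary threshold could lie almost anywhere
between $0.4142$ and $0.5$, and for large $k$ the distance of the threshold
from $1$ was known only up to a factor of essentially two.

We address three questions, always with $k$ fixed as the length grows. First,
given many words, how densely can a common subsequence be placed in substrings
of some two of them? We show that about $k+k^{2/3}$ positions per matched
symbol suffice, counting both words (Theorem \ref{separated}). Second, how
short can the longest common subsequence of two independent outputs of one
stationary ergodic source be? Its asymptotic relative length is at least
$2/(k+k^{2/3})$ (Theorem \ref{sources}). Third, where is the zero-rate
threshold? For arbitrary $k$-ary codes this question is equivalent to each of
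the first two (Theorem \ref{equivalence}). The resulting upper bound
$1-2/(k+k^{2/3})$ is our main result (Theorem \ref{main}). It removes the
factor of two for large $k$, and about two thirds of the binary gap. Tables
\ref{results} and \ref{values} collect the results, in the notation of
Section \ref{prelims}.

\begin{table}[h!]
\caption{Main results}\label{results}
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Quantity} & \textbf{Result} & \textbf{Reference}\\ \hline
Separated words & $\alpha_k\ge 1/(k+k^{2/3})$ & Theorem \ref{separated}\\ \hline
Ergodic sources & $\gamma(\nu)\ge 2/(k+k^{2/3})$ & Theorem \ref{sources}\\ \hline
Threshold for arbitrary codes & $1-\delta_k=2\alpha_k=\inf_\nu\gamma(\nu)$
 & Theorem \ref{equivalence}\\ \hline
Multipermutation and arbitrary codes
 & $\delta_k^\circ\le\delta_k\le1-2/(k+k^{2/3})$ & Theorem \ref{main}\\ \hlineLarge alphabets & $k(1-\delta_k^\circ)\to2$ and $k(1-\delta_k)\to2$
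 & Theorem \ref{main}\\ \hline
\end{tabular}
\end{table}

\begin{table}[h!]
\caption{Bounds on the threshold $\delta_k$, rounded outward}\label{values}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
$k$ & \textbf{Lower bound \cite{BGH}} & \textbf{New upper bound}
 & \textbf{Earlier upper bound \cite{GHL}}\\ \hline
2 & 0.4142 & 0.4425 & 0.5000\\ \hline
3 & 0.5773 & 0.6064 & 0.6667\\ \hline
4 & 0.6666 & 0.6933 & 0.7500\\ \hline
16 & 0.9000 & 0.9106 & 0.9375\\ \hline
64 & 0.9722 & 0.9750 & 0.9844\\ \hline
\end{tabular}
\end{table}

The central step is modeled on a lemma of Beame and Huynh-Ngoc \cite{BH}: among
three permutations of length $n$, some two have a common subsequence of length
at least $n^{1/3}$. That lemma follows by labeling each symbol injectively with
three subsequence lengths. Related bounds for words with repeated symbols are
due to Bukh and Zhou \cite{BZ}. We use a continuous version of the labeling.
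The new observation is that its Jacobian counts directed triangles in a
weighted tournament on the occurrences of each symbol. A volume comparison
shows that there are few such triangles, whereas a bound on the out-degrees
forces many. The ideas of measuring a common subsequence by the lengths it
spans, and of building codes from this measure by concatenation, come from
\cite{BGH}. Selecting two codewords with equal local statistics by the
pigeonhole principle is also a step in \cite{GHL}.

Section \ref{prelims} fixes notation. Sections \ref{volume}, \ref{stationary},
and \ref{threshold} treat the three questions in order, and Section
\ref{conclusion} lists what remains open. Two elementary lemmas are proved in
the appendices.

\section{Preliminaries and Notation}\label{prelims}

Throughout, $k\ge2$ is an integer, $[k]:=\{1,\dots,k\}$, and
$a_+:=\max(a,0)$. A \textbf{word} is a finite sequence $\mathbf{x}$ over $[k]$.
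Its length is $|\mathbf{x}|$, and its \textbf{substrings} are the words
\[
\mathbf{x}(i,j]:=(\mathbf{x}(i+1),\dots,\mathbf{x}(j)),
\qquad 0\le i\le j\le|\mathbf{x}|.
\]
A word of length $n=kr$ in which each symbol occurs $r$ times is an
\textbf{$r$-regular multipermutation}, or briefly a multipermutation.

We write $\ell(\mathbf{x},\mathbf{y})$ for the length of a longest common
subsequence. For $\mathbf{x},\mathbf{y}\in[k]^n$, the \textbf{Ulam distance} is
$\mathrm{d}_\circ(\mathbf{x},\mathbf{y}):=n-\ell(\mathbf{x},\mathbf{y})$.
On multipermutations it counts the translocations needed to pass from one word
to the other \cite{Kong}. A \textbf{code} is a subset of $[k]^n$, and a
\textbf{multipermutation code} is a code consisting of multipermutations. A
code corrects $t$ deletions exactly when its minimum distance exceeds $t$.

\begin{definition}[$\delta_k$, $\delta_k^\circ$, zero-rate thresholds]
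A number $\delta\ge0$ is \textbf{achievable} if there is an $R>0$ such that,
for infinitely many $n$, some code $C\subseteq[k]^n$ has $|C|\ge k^{Rn}$ and
minimum distance at least $\delta n$. Let $\delta_k$ be the supremum of the
achievable numbers. Define $\delta_k^\circ$ in the same way, allowing only
multipermutation codes. Clearly $\delta_k^\circ\le\delta_k$.
\end{definition}

The next definition is a form of the span condition of \cite{BGH}.

\begin{definition}[$\alpha_k$, separated words]
Let $\alpha\ge0$ and $\eta>0$. Words $\mathbf{x},\mathbf{y}\in[k]^w$ are
\textbf{$(\alpha,\eta)$-separated} if
\[
\ell(\mathbf{x}',\mathbf{y}')\;\le\;
\alpha\,(|\mathbf{x}'|+|\mathbf{y}'|)+\eta w
\]
for all substrings $\mathbf{x}'$ of $\mathbf{x}$ and $\mathbf{y}'$ of
$\mathbf{y}$. We call $\alpha$ \textbf{admissible} if, for every integer
$M\ge2$ and every $\eta>0$, there are $w\ge1$ and
$\mathbf{x}_1,\dots,\mathbf{x}_M\in[k]^w$ such that $\mathbf{x}_i$ and
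$\mathbf{x}_j$ are $(\alpha,\eta)$-separated whenever $i\ne j$. The number
$1/2$ is admissible. Let $\alpha_k$ be the infimum of the admissible numbers.
\end{definition}

\begin{definition}[$\gamma(\nu)$, sources]
Let $\tau$ be the left shift on $[k]^{\mathbb{N}}$. A \textbf{source} is a
$\tau$-invariant probability measure $\nu$ on $[k]^{\mathbb{N}}$. It is
\textbf{ergodic} if every $\tau$-invariant measurable function is constant
$\nu$-almost surely. For independent sequences $X$ and $Y$ with law $\nu$,
define
\[
\gamma(\nu):=\lim_{w\to\infty}\frac1w\,\mathbb{E}\,\ell\big(X(0,w],Y(0,w]\big).
\]
The limit exists because the expectations are superadditive in $w$.
\end{definition}

We use three standard facts from ergodic theory \cite{Kingman,Walters}.
\begin{itemize}
\item[(E1)] Let $S$ preserve a probability measure. If measurable functions
$f_m$ satisfy $0\le f_m\le cm$ for a constant $c$, and
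$f_{m+m'}\ge f_m+f_{m'}\circ S^m$, then $f_m/m$ converges almost surely.
\item[(E2)] If $\nu$ is ergodic, then
$\frac1H\sum_{h=0}^{H-1}\nu(A\cap\tau^{-h}B)\to\nu(A)\nu(B)$ as $H\to\infty$,
for all measurable $A$ and $B$.
\item[(E3)] Every source is a mixture $\int\nu\,d\rho(\nu)$, where $\rho$ is a
probability measure on the set of ergodic sources.
\end{itemize}

\section{Separated Words and a Volume Bound}\label{volume}

This section answers the first question. We state the result now and prove it
after three lemmas.

\begin{theorem}\label{separated}
If $\mathbf{x}_1,\dots,\mathbf{x}_M\in[k]^w$ are pairwise
$(\alpha,\eta)$-separated, then
\begin{equation}\label{finite}
k\left(\frac1k-\alpha-\eta-\frac1M\right)_+^3\;\le\;(\alpha+2\eta)^3+\frac3M.
\end{equation}
Consequently $\alpha_k\ge1/(k+k^{2/3})$.
\end{theorem}

Fix such words for the rest of the section. For $a,b\in[w]$, the \textbf{cell}
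$(a,b)$ is the square $(a-1,a)\times(b-1,b)$. Cutting every cell along the
diagonal from $(a-1,b-1)$ to $(a,b)$ triangulates $[0,w]^2$. We write
$\partial_1$ and $\partial_2$ for the partial derivatives of a function of two
variables.

The first lemma replaces each pair of words by a nearly linear function which
nevertheless rises steeply wherever the two words match.

\begin{lemma}\label{potential}
There are continuous functions $G_{ij}:[0,w]^2\to\mathbb{R}$, for $i,j\in[M]$,
which are affine on each triangle and satisfy the following.
\begin{enumerate}
\item[(i)] $G_{ij}$ is nondecreasing in each variable.
\item[(ii)] $G_{ij}(s,t)=G_{ji}(t,s)$.
\item[(iii)] $0\le G_{ij}(s,t)-\alpha(s+t)\le\eta w$.
\item[(iv)] If $i\ne j$ and $\mathbf{x}_i(a)=\mathbf{x}_j(b)$, then
$\partial_1G_{ij}+\partial_2G_{ij}\ge1$ inside both triangles of the cell
$(a,b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
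Put $G_{ii}(s,t):=\alpha(s+t)$. For $i\ne j$ and integers $0\le a,b\le w$, put
\[
G_{ij}(a,b):=\max_{0\le a'\le a,\;0\le b'\le b}
\Big\{\alpha(a'+b')+\ell\big(\mathbf{x}_i(a',a],\mathbf{x}_j(b',b]\big)\Big\},
\]
where $a'$ and $b'$ are integers. At integer points, (i) and (ii) are
immediate. The choice $(a',b')=(a,b)$ gives the lower bound in (iii), and
separation gives the upper bound. If $\mathbf{x}_i(a)=\mathbf{x}_j(b)$, then
this symbol can be appended to a common subsequence attaining
$G_{ij}(a-1,b-1)$. Hence
\begin{equation}\label{step}
G_{ij}(a,b)-G_{ij}(a-1,b-1)\ge1.
\end{equation}

Extend $G_{ij}$ affinely to each triangle. This preserves (ii) and (iii). It
also preserves (i), because every triangle has a horizontal and a vertical
side. Both triangles of the cell $(a,b)$ have its diagonal as a side, so on
both of them $\partial_1G_{ij}+\partial_2G_{ij}$ equals the left side of
\eqref{step}. This proves (iv).
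\end{proof}

We now regard the derivatives as edge weights in a directed graph whose
vertices are the positions in all of the words.

\begin{definition}[$\Omega$, $\Omega_c$, $K$]
Give $\Omega:=[M]\times(0,w]$ the uniform probability measure. We call $i$ the
\textbf{index} of the point $(i,s)$. For each symbol $c\in[k]$, let
\[
\Omega_c:=\{(i,s)\in\Omega\;:\;\mathbf{x}_i(\lceil s\rceil)=c\}.
\]
For $u=(i,s)$ and $v=(j,t)$, let $K(u,v):=\partial_2G_{ij}(s,t)$. This is
defined for almost all $(u,v)$, and we ignore null sets from now on.
\end{definition}

By (i) we have $K\ge0$, and by (ii) we have $K(v,u)=\partial_1G_{ij}(s,t)$.
Properties (iii) and (iv) then give
\begin{equation}\label{rows}
\int_\Omega K(u,v)\,dv
=\frac1M\sum_{j=1}^M\frac{G_{ij}(s,w)-G_{ij}(s,0)}{w}\le\alpha+\eta
\end{equation}
and
\begin{equation}\label{cover}
K(u,v)+K(v,u)\ge1
\quad\text{if $u$ and $v$ lie in the same $\Omega_c$ and have different
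indices.}
\end{equation}
The next lemma says that this weighted graph has few directed triangles.

\begin{lemma}\label{few}
$\displaystyle\iiint_{\Omega^3}K(u_1,u_2)K(u_2,u_3)K(u_3,u_1)
\,du_1\,du_2\,du_3\;\le\;(\alpha+2\eta)^3.$
\end{lemma}

\begin{proof}
Let $F_{ij}(s,t):=G_{ij}(s,t)+\frac{\eta}{2}(s+t)$, which is strictly
increasing in each variable. Fix $i,j,l\in[M]$, not necessarily distinct, and
define $\Psi:[0,w]^3\to\mathbb{R}^3$ by
\[
\Psi(s_1,s_2,s_3):=
\big(F_{ij}(s_1,s_2),\;F_{jl}(s_2,s_3),\;F_{li}(s_3,s_1)\big).
\]

We first check that $\Psi$ is injective. Suppose $\Psi(s)=\Psi(s')$, and let
$\sigma_m\in\{-1,0,1\}$ be the sign of $s_m-s_m'$. Strict monotonicity forces
$\sigma_1=-\sigma_2$, $\sigma_2=-\sigma_3$, and $\sigma_3=-\sigma_1$. Thus all
three signs are zero.

Next we bound the volume of the image. The linear map
$A(s):=(s_1+s_2,\,s_2+s_3,\,s_3+s_1)$ has determinant $2$. By (iii),
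\[
\Psi(s)=\left(\alpha+\frac\eta2\right)A(s)+e(s),
\qquad e(s)\in[0,\eta w]^3.
\]
The coordinates of $A^{-1}e$ are $(e_1-e_2+e_3)/2$ and its cyclic shifts, so
they lie in $[-\eta w/2,\eta w]$. Hence $A^{-1}\Psi$ takes values in a cube of
side $(\alpha+2\eta)w$. Since $\Psi$ is injective and piecewise affine, it
follows that
\begin{equation}\label{vol}
\int_{[0,w]^3}|\det\Psi'(s)|\,ds
=\operatorname{vol}\Psi([0,w]^3)\le2(\alpha+2\eta)^3w^3.
\end{equation}

Finally, with $u_1=(i,s_1)$, $u_2=(j,s_2)$, and $u_3=(l,s_3)$, we have
\begin{align*}
\det\Psi'
&=\det\begin{pmatrix}
\partial_1F_{ij}&\partial_2F_{ij}&0\\
0&\partial_1F_{jl}&\partial_2F_{jl}\\
\partial_2F_{li}&0&\partial_1F_{li}
\end{pmatrix}
=\partial_2F_{ij}\,\partial_2F_{jl}\,\partial_2F_{li}
+\partial_1F_{ij}\,\partial_1F_{jl}\,\partial_1F_{li}\\[4pt]
&\ge K(u_1,u_2)K(u_2,u_3)K(u_3,u_1)+K(u_2,u_1)K(u_3,u_2)K(u_1,u_3).
\end{align*}
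Insert this in \eqref{vol}, divide by $w^3$, and average over $i,j,l$. The two
products have the same integral over $\Omega^3$, so the lemma follows.
\end{proof}

In the other direction, a tournament with no vertex of large out-degree must
contain directed triangles. The following weighted statement is derived in
Appendix \ref{appA} from the classical formula of Kendall and Babington Smith
for the number of cyclic triples \cite{KBS}.

\begin{lemma}\label{many}
Let $Z$ be a measure space of finite total mass $p$, and let $\beta\ge0$.
Suppose that $T:Z^2\to[0,1]$ is measurable and that, almost everywhere,
$T(u,v)+T(v,u)=1$ and $\int_ZT(u,v)\,dv\le\beta$. Then
\[
\Delta(T):=\iiint_{Z^3}T(u_1,u_2)T(u_2,u_3)T(u_3,u_1)\,du_1\,du_2\,du_3
\;\ge\;(p-\beta)_+^3.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{separated}]
For $c\in[k]$ and $u,v\in\Omega_c$, put
\[
T_c(u,v):=
\begin{cases}
\dfrac{K(u,v)}{K(u,v)+K(v,u)}&\text{if $u$ and $v$ have different indices,}\\[8pt]
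1/2&\text{otherwise.}
\end{cases}
\]
Then $T_c(u,v)+T_c(v,u)=1$. By \eqref{cover}, $T_c\le K$ on pairs with
different indices. Therefore \eqref{rows} gives
\[
\int_{\Omega_c}T_c(u,v)\,dv\;\le\;\beta:=\alpha+\eta+\frac1M.
\]

Let $p_c$ be the measure of $\Omega_c$, so that $\sum_cp_c=1$. The sets
$\Omega_c^3$ are disjoint, and the triples in $\Omega^3$ with a repeated index
have measure at most $3/M$. Using convexity, Lemma \ref{many}, and Lemma
\ref{few} in turn, we obtain
\[
k\left(\frac1k-\beta\right)_+^3
\le\sum_{c=1}^k(p_c-\beta)_+^3
\le\sum_{c=1}^k\Delta(T_c)
\le(\alpha+2\eta)^3+\frac3M.
\]
This is \eqref{finite}. If $\alpha$ is admissible, we may let $\eta\to0$ and
$M\to\infty$. Taking cube roots gives $k^{1/3}(1/k-\alpha)\le\alpha$, that is,
$\alpha\ge1/(k+k^{2/3})$.
\end{proof}

\section{Common Subsequences of Ergodic Sources}\label{stationary}

Separation concerns all pairs of substrings, including pairs of very different
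lengths. The quantity $\gamma(\nu)$ concerns only equal lengths. For two
copies of one ergodic source, symmetry allows us to pass from the second
notion to the first. This answers the second question.

\begin{theorem}\label{sources}
For every ergodic source $\nu$ on $k$ symbols, $\gamma(\nu)/2$ is admissible.
Hence
\[
\gamma(\nu)\;\ge\;2\alpha_k\;\ge\;\frac{2}{k+k^{2/3}}.
\]
\end{theorem}

\begin{lemma}\label{shape}
Let $X$ and $Y$ be independent with the same ergodic law $\nu$, and let $a,b$
be positive integers. Then $\frac1m\ell(X(0,am],Y(0,bm])$ converges almost
surely to a constant $V(a,b)$, and
\[
V(a,b)\le\frac{\gamma(\nu)}2\,(a+b).
\]
\end{lemma}

\begin{proof}
Common subsequences of consecutive pairs of substrings can be concatenated.
Thus (E1) applies with $S=\tau^a\times\tau^b$ and gives almost sure
convergence.

Let $f(X,Y)$ be the upper limit, which is defined everywhere. Shifting $X$
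alone, or $Y$ alone, changes $\ell(X(0,am],Y(0,bm])$ by at most $1$. So $f$ is
invariant under each shift separately. For every fixed $Y$, ergodicity shows
that $f(X,Y)=\int f(X',Y)\,d\nu(X')$ for almost all $X$. The right side is an
invariant function of $Y$, and is therefore almost surely a constant $V(a,b)$.

By bounded convergence, $V(a,b)$ is also the limit of the expectations. Since
$X$ and $Y$ are independent and stationary, the law of a pair of their
substrings depends only on the two lengths. Concatenation therefore gives
\[
V(a,b)+V(b,a)\le V(a+b,a+b)=(a+b)\gamma(\nu).
\]
As $X$ and $Y$ have the same law, $V(a,b)=V(b,a)$. The bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sources}]
Put $\alpha:=\gamma(\nu)/2\le1/2$. Given $M$ and $\eta$, fix an integer
$N\ge3/\eta$. For a large integer $m$, let $w:=Nm$, and let
$\mathbf{x}_1,\dots,\mathbf{x}_M$ consist of the first $w$ symbols of $M$
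independent samples from $\nu$.

Call $\mathbf{x}_i(a,b]$ a grid substring if $a$ and $b$ are multiples of $m$.
The number of grid substrings does not depend on $m$. By stationarity and Lemma
\ref{shape}, the following event has probability tending to $1$ as
$m\to\infty$: for all $i\ne j$ and all grid substrings $\mathbf{x}'$ of
$\mathbf{x}_i$ and $\mathbf{y}'$ of $\mathbf{x}_j$,
\[
\ell(\mathbf{x}',\mathbf{y}')\le\alpha(|\mathbf{x}'|+|\mathbf{y}'|)+m.
\]
Every substring lies in a grid substring that is at most $2m$ symbols longer.
On this event the same inequality therefore holds for all substrings, with the
last term replaced by $m+4\alpha m\le3m\le\eta w$. Thus $\alpha$ is admissible.
The remaining assertion follows from Theorem \ref{separated}.
\end{proof}

\section{The Zero-Rate Threshold and Code Size Bounds}\label{threshold}

We now return to codes and answer the third question.

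\begin{theorem}\label{equivalence}
For every $k\ge2$,
\[
1-\delta_k\;=\;2\alpha_k\;=\;\inf_\nu\gamma(\nu),
\]
where the infimum is over the ergodic sources on $k$ symbols.
\end{theorem}

\begin{theorem}\label{main}
For every $k\ge2$,
\[
1-\frac{2}{k+1}\;\le\;\delta_k^\circ\;\le\;\delta_k\;\le\;1-\frac{2}{k+k^{2/3}}.
\]
In particular, both $1-\delta_k^\circ$ and $1-\delta_k$ equal
$2/k+O(k^{-4/3})$ as $k\to\infty$.
\end{theorem}

The first subsection passes from codes to sources. The second recalls the
construction behind the lower bound, which is not new. The third proves the
two theorems and draws some consequences.

\subsection{From codes of positive rate to sources}

Let $\mathbf{x}\in[k]^n$ and $w\le n$. For $0\le i\le n-w$, call
$\mathbf{x}^{(i)}:=\mathbf{x}(i,i+w]$ the $i$th \textbf{window} of
$\mathbf{x}$.

\begin{definition}[$(w,D)$-profile]
Split $\{0,\dots,n-w\}$ into consecutive groups of $D$ indices, the last group
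possibly being shorter. The \textbf{$(w,D)$-profile} of $\mathbf{x}$ lists, for
each group, the multiset of windows whose indices lie in that group.
\end{definition}

There are at most $(D+1)^{k^w\lceil n/D\rceil}$ profiles. When two words share
a profile, their longest common subsequence can be estimated from one of the
words alone.

\begin{lemma}\label{average}
Suppose that $\mathbf{x},\mathbf{y}\in[k]^n$ have the same $(w,D)$-profile, and
let $1\le H\le n-w$. Then
\[
\ell(\mathbf{x},\mathbf{y})\;\ge\;
\frac1{wH}\sum_{i=0}^{n-w-H}\;\sum_{h=0}^{H-1}
\ell\big(\mathbf{x}^{(i)},\mathbf{x}^{(i+h)}\big)-\frac{2Dn}{H}.
\]
\end{lemma}

\begin{proof}
Fix $h$, and let $i$ run through one residue class modulo $w$. The windows
$\mathbf{x}^{(i)}$ are disjoint and in order, and so are the windows
$\mathbf{y}^{(i+h)}$. Hence the numbers
$\ell(\mathbf{x}^{(i)},\mathbf{y}^{(i+h)})$ add up to at most
$\ell(\mathbf{x},\mathbf{y})$. Summing over the residue classes and over $h$
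gives
\[
wH\,\ell(\mathbf{x},\mathbf{y})\ge
\sum_{i=0}^{n-w-H}\;\sum_{h=0}^{H-1}
\ell\big(\mathbf{x}^{(i)},\mathbf{y}^{(i+h)}\big).
\]
For fixed $i$, the set $\{i,\dots,i+H-1\}$ consists of complete groups and at
most $2D$ further indices. On a complete group, replacing $\mathbf{y}$ by
$\mathbf{x}$ does not change the inner sum. Each further term changes by at
most $w$. There are at most $n$ values of $i$, which proves the lemma.
\end{proof}

The next lemma is the only step of the upper bound that uses positive rate.

\begin{lemma}\label{reduction}
If $\delta$ is achievable, then $1-\delta\ge\inf_\nu\gamma(\nu)$, where $\nu$
ranges over the ergodic sources.
\end{lemma}

\begin{proof}
Let $C_n\subseteq[k]^n$ be codes of size at least $k^{Rn}$ and minimum distance
at least $\delta n$, where $n$ runs through an infinite set. For each $w$,
choose an integer $D(w)\ge w$ with
\[
(D(w)+1)^{2k^w/D(w)}\le k^{R/2}.
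\]
If $D(w)\le n$, there are at most $k^{Rn/2}$ different $(w,D(w))$-profiles. So
at most $k^{Rn/2}$ codewords have such a profile that no other codeword shares.
At most $n$ values of $w$ are involved, and $nk^{Rn/2}<|C_n|$ for large $n$. We
can therefore choose $\mathbf{x}_n\in C_n$ with the following property: for
every $w$ with $D(w)\le n$, some other codeword has the same
$(w,D(w))$-profile as $\mathbf{x}_n$. The other codeword may depend on $w$.

Pass to a subsequence along which the frequency in $\mathbf{x}_n$ of every
finite word, as a substring, converges. The limiting frequency of a word equals
the sum of those of its $k$ one-symbol extensions on the right, and likewise on
the left. These limits are thus the finite-dimensional marginals of a source
$\mu$. By (E3), write $\mu=\int\nu\,d\rho(\nu)$.

Fix $w$ and $H$. Apply Lemma \ref{average} to $\mathbf{x}_n$ and a second
codeword with the same $(w,D(w))$-profile. Dividing by $n$ and letting
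$n\to\infty$ gives
\[
1-\delta\;\ge\;\int\frac1{wH}\sum_{h=0}^{H-1}
\mathbb{E}_{X\sim\nu}\,\ell\big(X(0,w],X(h,h+w]\big)\,d\rho(\nu)
-\frac{2D(w)}{H}.
\]
Now let $H\to\infty$, and apply (E2) to the finitely many possible values of
the two windows. By bounded convergence,
\[
1-\delta\;\ge\;\int\frac1w\,
\mathbb{E}_{(X,Y)\sim\nu\otimes\nu}\,\ell\big(X(0,w],Y(0,w]\big)\,d\rho(\nu).
\]
The measure $\rho$ does not depend on $w$. Letting $w\to\infty$, we conclude
that $1-\delta\ge\int\gamma(\nu)\,d\rho(\nu)$.
\end{proof}

\subsection{From separated words to codes}

The following two lemmas are essentially from \cite{BGH}. We include proofs in
order to have them in our normalization and for multipermutations.

\begin{lemma}\label{concat}
If $\alpha<1/2$ is admissible, then $\delta_k\ge1-2\alpha$. If the separated
words can always be taken to be multipermutations, then also
$\delta_k^\circ\ge1-2\alpha$.
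\end{lemma}

\begin{proof}
Take $\eta>0$ with $2\alpha+4\eta<1$, and an integer $M\ge8^{1/\eta}$. A word
in $[M]^N$ shares a subsequence of length $j=\lceil\eta N\rceil$ with at most
$\binom Nj^2M^{N-j}\le4^NM^{(1-\eta)N}$ words. A greedy choice therefore gives
an outer code in $[M]^N$ with at least $2^N$ words, any two of which have
$\ell<\eta N$.

Choose pairwise $(\alpha,\eta)$-separated words
$\mathbf{x}_1,\dots,\mathbf{x}_M\in[k]^w$. Replace each symbol $i$ of an outer
codeword by the block $\mathbf{x}_i$, obtaining a word of length $n=Nw$.
Consider a common subsequence of the words obtained from two distinct outer
codewords. The pairs of blocks that it matches form a chain, weakly increasing
in both coordinates. Hence there are fewer than $2N$ such pairs.

For each pair, take the shortest two substrings containing the symbols matched
in that pair. Different pairs give disjoint substrings. By separation, the
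pairs whose outer symbols differ contribute at most $2\alpha n+2N\eta w$
matched symbols.

Among the pairs whose outer symbols agree, take a maximal family in which no
block is used twice. This family gives a common subsequence of the outer
codewords, so it has fewer than $\eta N$ members. By maximality, every agreeing
pair shares a block with one of them. The agreeing pairs thus contribute at
most $2\eta Nw$ matched symbols.

The total is at most $(2\alpha+4\eta)n<n$. We have constructed at least
$2^{n/w}$ words with pairwise distances at least $(1-2\alpha-4\eta)n$, where
$w$ does not depend on $N$. They are multipermutations if the blocks are.
Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{lemma}\label{runs}
The number $1/(k+1)$ is admissible, and the separated words can be taken to be
multipermutations.
\end{lemma}

The proof uses periodic words with widely different run lengths, and is given
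in Appendix \ref{appB}.

\subsection{Proofs of the theorems and the binary case}

\begin{proof}[Proof of Theorem \ref{equivalence}]
By Lemma \ref{runs}, $\alpha_k<1/2$. Lemma \ref{reduction}, Theorem
\ref{sources}, and Lemma \ref{concat} now give, in order,
\[
1-\delta_k\;\ge\;\inf_\nu\gamma(\nu)\;\ge\;2\alpha_k\;\ge\;1-\delta_k.\qedhere
\]
\end{proof}

In particular, the concatenated codes of Lemma \ref{concat} come arbitrarily
close to $\delta_k$ when the blocks are chosen suitably.

\begin{proof}[Proof of Theorem \ref{main}]
The upper bound follows from Theorems \ref{equivalence} and \ref{separated}.
The lower bound follows from Lemmas \ref{concat} and \ref{runs}.
\end{proof}

\begin{cor}\label{binary}
As $n\to\infty$, a binary code of length $n$ with minimum distance at least
$0.4425\,n$ has at most $2^{o(n)}$ codewords. This applies to every binary code
that corrects $\lfloor0.4425\,n\rfloor$ deletions, and to every binary
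$r$-regular multipermutation code with minimum Ulam distance at least
$0.885\,r$.
\end{cor}

\begin{proof}
We have $1-2/(2+2^{2/3})=0.44249\ldots<0.4425$.
\end{proof}

The usual shortening argument extends the bound to smaller distances.

\begin{cor}\label{rate}
Fix $k\ge2$, put $\theta_k:=1-2/(k+k^{2/3})$, and fix $0<\delta\le\theta_k$. As
$n\to\infty$, every code $C\subseteq[k]^n$ with minimum distance at least
$\delta n$ satisfies
\[
|C|\le k^{(1-\delta/\theta_k+o(1))n}.
\]
\end{cor}

\begin{proof}
Fix $\theta>\theta_k$ and let $m:=\lfloor\delta n/\theta\rfloor$. At least
$|C|/k^{n-m}$ codewords agree in their first $n-m$ symbols. Their last $m$
symbols form a code with minimum distance at least $\delta n\ge\theta m$. By
Theorem \ref{main} this code has at most $k^{o(m)}$ words. Hence
$|C|\le k^{n-m+o(n)}$, and we let $\theta$ decrease to $\theta_k$.
\end{proof}

\section{Conclusion}\label{conclusion}

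We bounded the zero-rate threshold of multipermutation and deletion codes on
$k$ symbols by $1-2/(k+k^{2/3})$. This determines its distance from $1$
asymptotically as $k$ grows. The proof passes from a code to ergodic sources,
from a source to finitely many separated words, and from those words to a
count of directed triangles.

Several questions remain open. With the lower bound of \cite{BGH} we have
\[
1-\frac2{k+\sqrt k}\;\le\;\delta_k\;\le\;1-\frac2{k+k^{2/3}},
\]
and we do not know whether either side is exact. By Theorem \ref{equivalence},
this is purely a question about separated words. We also do not know whether
$\delta_k^\circ=\delta_k$. Finally, our argument bounds the size of a code
above the threshold only by $k^{o(n)}$. At relative distances very close to
$1/2$, the binary bound of \cite{GHL} is quasi-polynomial in $n$, and it would
be interesting to obtain such a bound in the whole range treated here.

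\appendices

\section{}\label{appA}

\begin{proof}[Proof of Lemma \ref{many}]
Put $m:=p-\beta$. We may assume $m>0$. The in-degree
$e(v):=\int_ZT(u,v)\,du$ satisfies $e\ge m$ and $\int_Ze=p^2/2$. In particular
$2m\le p$.

For real $a,b,c$ we have the identity
\[
abc+(1-a)(1-b)(1-c)=1-a(1-b)-b(1-c)-c(1-a).
\]
Take $a=T(u_1,u_2)$, $b=T(u_2,u_3)$, and $c=T(u_3,u_1)$, and integrate over
$Z^3$. Both products on the left integrate to $\Delta(T)$. Also
$a(1-b)=T(u_1,u_2)T(u_3,u_2)$ integrates to $\int e^2$, as do the other two
products on the right. Thus
\begin{equation}\label{kbs}
2\Delta(T)=p^3-3\int_Ze^2.
\end{equation}

For $y\ge0$ let $g(y):=\int_Z(e-y)_+$. This function is convex, and
$\int_Ze^2=2\int_0^pg(y)\,dy$. If the set $S:=\{e>y\}$ has mass $z$, then
splitting $Z\times S$ into $S\times S$ and the rest gives
$\int_Se\le z^2/2+z(p-z)$. Hence, for $0\le y\le p$,
\[
g(y)\le z(p-y)-\frac{z^2}2\le\frac{(p-y)^2}{2}.
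\]
For $0\le y\le m$ we have the exact value $g(y)=p^2/2-py$. We use the exact
value on $[0,m]$, convexity on $[m,2m]$, and the last inequality on $[2m,p]$.
This yields
\[
\int_Ze^2\le(p^2m-pm^2)
+m\left(\frac{p^2}2-pm+\frac{(p-2m)^2}{2}\right)
+\frac{(p-2m)^3}{3}
=\frac{p^3-2m^3}{3}.
\]
By \eqref{kbs}, $\Delta(T)\ge m^3$.
\end{proof}

\section{}\label{appB}

\begin{proof}[Proof of Lemma \ref{runs}]
Given $M$ and $\eta$, take an integer $B\ge\max(2,1/\eta)$ and put $w:=kB^M$.
For $i\in[M]$, let $\mathbf{x}_i\in[k]^w$ consist of runs of length $B^i$ whose
symbols cycle through $1,2,\dots,k$. Each $\mathbf{x}_i$ is a multipermutation.

Let $i<j$, and consider a common subsequence of length $L$ of substrings
$\mathbf{x}'$ of $\mathbf{x}_i$ and $\mathbf{y}'$ of $\mathbf{x}_j$. Being a
subsequence of $\mathbf{x}_j$, it has at most $w/B^j$ runs. Different runs are
embedded in disjoint substrings of $\mathbf{x}'$. A substring of $\mathbf{x}_i$
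of length $z$ contains at most $z/k+B^i$ copies of any one symbol. Summing over
the runs gives
\[
L\le\frac{|\mathbf{x}'|}{k}+\frac{w}{B^j}\,B^i
\le\frac{|\mathbf{x}'|}{k}+\eta w.
\]
Also $L\le|\mathbf{y}'|$. Adding $k$ times the first inequality to the second,
we obtain $L\le(|\mathbf{x}'|+|\mathbf{y}'|)/(k+1)+\eta w$.
\end{proof}

\end{document}
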